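\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\nc}{\ensuremath{\mathrm{NC}}}
\newcommand{\fnc}{\ensuremath{\mathrm{FNC}}}
\newcommand{\polyl}{\ensuremath{\mathrm{polyL}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{No Rule Satisfying Extended Justified Representation Is Parallelizable Unless $\p \subseteq \polyl$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Method of Equal Shares and several other polynomial-time approval-based committee rules are known to be \p-hard. This leaves open whether a different rule could be equally proportional and still run in parallel. We show that the obstacle is the proportionality axiom itself. Finding \emph{any} committee that satisfies Extended Justified Representation (EJR) is \p-hard under reductions that use log-squared space. So no rule that satisfies EJR is parallelizable unless every problem in \p\ can be solved in polylogarithmic space. This covers all stronger axioms, including EJR+ and the core. It remains true if each cohesive group may fall short by $k^{1-\delta}$ seats, where $k$ is the committee size and $\delta>0$ is fixed. For single-peaked and for single-crossing votes, on the other hand, we compute an EJR+ committee in logarithmic space.
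\end{abstract}

\section{Introduction and Related Work}

An approval-based committee (ABC) rule selects $k$ candidates from the approval ballots of $n$ voters (see \citet{LS23}). Much of the interest in these rules comes from proportionality, for which the standard benchmark is Extended Justified Representation (EJR) \citep{ABC17}. EJR committees can be found in polynomial time by local search \citep{AEH18}, by the Method of Equal Shares \citep{PS20}, and by the Greedy Justified Candidate Rule \citep{BP23}. Recently, \citet{BGP26} showed that even a committee in the core always exists and can be found in polynomial time.

These algorithms change the committee one candidate at a time. For very large elections, such as those that choose blockchain validators \citep{BBC24}, one would like to spread the work over many processors, and \citet[Q20]{LS23} ask for which rules this is possible. \citet{FHH25} prove that seven polynomial-time rules, among them the Method of Equal Shares, are \p-hard. Of the rules that they study, only Approval Voting and Satisfaction Approval Voting are known to be parallelizable on unrestricted votes, and neither is proportional.

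The hardness of a rule does not imply that its guarantees are hard to obtain. The proofs of \citet{FHH25} illustrate the difference. Most of them start from the lexicographically first maximal independent set, which is \p-hard to compute, although \emph{some} maximal independent set can be found in parallel (see \citet{GHR95}). One might expect proportional committees to behave in the same way. An election typically has many EJR committees, and a rule is free to return whichever is easiest to find.

We show that this freedom does not help. As far as we know, this is the first lower bound on parallel time that applies to all rules satisfying EJR. Our results fall into three groups.

\smallskip
\noindent
\textbf{Hardness of every EJR rule.}
We construct elections in which every EJR committee reveals the result of a given computation. Below, $N$ is the input length and \polyl\ is the class of problems solvable in polylogarithmic space.

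\begin{theorem}\label{thm:main}
Finding a committee that satisfies EJR is \p-hard under $O(\log^2 N)$-space reductions and \nc-hard under logspace reductions. Hence, if some ABC rule that satisfies EJR is parallelizable, then $\p\subseteq\polyl$ and the \nc\ hierarchy collapses. For every fixed $\delta\in(0,1]$, the same holds for EJR up to $k^{1-\delta}$ seats.
\end{theorem}

The theorem applies to every rule that satisfies EJR+ \citep{BP23}, Full Justified Representation \citep{PPS21}, or the core, since each of these implies EJR. It also applies to every rule that gives $\ell$-cohesive groups an average satisfaction of at least $\ell-1$. Tie-breaking and the method used to fill leftover seats play no role.

Our reduction from \p\ has quasipolynomial size, and we do not prove \p-hardness under logspace reductions. To rule out a parallel EJR rule we therefore assume either that $\p\not\subseteq\polyl$ or that the \nc\ hierarchy is infinite. Both are standard conjectures, but each is stronger than the assumption $\p\ne\nc$ that suffices for the individual rules of \citet{FHH25}.

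\smallskip
\noindent
\textbf{The cost of approximation.}
One can also allow each cohesive group to lose an $\varepsilon$ fraction of its entitlement, which we call $\varepsilon$-EJR. The next theorem says that the space needed, and hence the parallel time, cannot be subpolynomial in $1/\varepsilon$ unless all of \p\ can be solved in subpolynomial space.

\begin{theorem}\label{thm:eps}
Suppose that, given an election $E$ and a number $\varepsilon>0$, an $\varepsilon$-EJR committee can be computed in space $(\log |E|)^{O(1)}\cdot(1/\varepsilon)^{o(1)}$. Then every problem in \p\ can be solved in space $N^{o(1)}$.
\end{theorem}

\noindent
\textbf{Domain restrictions.}
For single-peaked and for single-crossing votes, we compute an EJR+ committee in logarithmic space, and so in parallel (Section~\ref{sec:domain}).

\smallskip

The difficulty in proving Theorems~\ref{thm:main} and~\ref{thm:eps} is that EJR protects only one unspecified member of each group. We overcome this with sets of voters that we call ladders. On ladders, EJR implies linear inequalities that use up almost the entire committee, so an EJR committee has to solve a linear program to high accuracy. We combine this with a known way of encoding computations in games against chance, due to \citet{FL93}. Appendix~\ref{sec:app} proves the version of that encoding that we need.

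\section{Preliminaries}

\subsection{ABC Rules and Proportionality}

An election has a set $C$ of candidates, $n$ voters, and a committee size $k\le |C|$. Each voter $v$ approves a set $A_v\subseteq C$, and we call her a \emph{supporter} of the candidates in $A_v$. A committee is a set $W$ of $k$ candidates, and the \emph{satisfaction} of $v$ is $|A_v\cap W|$. An ABC rule maps each election to a committee. It satisfies an axiom if its committee always does.

\begin{definition}[Extended Justified Representation (EJR)]
For an integer $\ell\ge1$, a group $G$ of voters is \emph{$\ell$-cohesive} if $|G|\ge \ell n/k$ and $|\bigcap_{v\in G}A_v|\ge\ell$. A committee satisfies \emph{EJR} if, for every $\ell$, every $\ell$-cohesive group contains a voter with satisfaction at least $\ell$.

Lowering the required satisfaction to $\ell-e$ defines \emph{EJR up to $e$ seats}. Lowering it to $\lfloor(1-\varepsilon)\ell\rfloor$ defines \emph{$\varepsilon$-EJR}.
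\end{definition}

\begin{example}
Let $k=4$, and let the votes be $\{a,b,c\}$, $\{a,b,d\}$, $\{e\}$, and $\{f\}$. The first two voters are $2$-cohesive, so $\{c,d,e,f\}$ violates EJR. The committee $\{a,c,e,f\}$ satisfies EJR, although only one of these two voters has satisfaction $2$.
\end{example}

A committee $W$ satisfies \emph{EJR+} if, for every $c\notin W$ and every integer $\ell\ge1$, every group of at least $\ell n/k$ supporters of $c$ contains a voter with satisfaction at least $\ell$. EJR+ implies EJR \citep{BP23}. All of these properties also make sense for sets of fewer than $k$ candidates, and they are preserved when such a set is extended to a committee.

\subsection{Computational Complexity}

The class $\nc^i$ consists of the problems decided by logspace-uniform circuits of polynomial size and depth $O(\log^i N)$, and $\nc=\bigcup_i\nc^i$. The \nc\ hierarchy \emph{collapses} if $\nc=\nc^i$ for some $i$. As in \citet{FHH25}, a rule is \emph{parallelizable} if it belongs to \fnc, the function version of \nc.

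Uniform circuits of depth $t\ge\log N$ can be evaluated in space $O(t)$ \citep{Bor77}. Lower bounds on space are therefore lower bounds on parallel time, and every parallelizable rule can be computed in polylogarithmic space. The conjecture $\p\not\subseteq\polyl$ goes back to the work of \citet{Coo74} that began the study of \p-completeness.

Since we study an axiom, the computational problem has many valid outputs. We say that a language $L$ \emph{reduces in space $s$} to finding a committee with a given property if there are two algorithms that use space $O(s)$ and behave as follows. The first maps an input to an election. The second receives the input and an arbitrary committee of that election that has the property, and decides whether the input is in $L$.

We compose space-bounded algorithms in the usual way, by recomputing each bit of an intermediate string when it is needed. The extra space is logarithmic in the length of that string.

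\section{Hardness of Every EJR Rule}
\label{sec:hard}

We first describe the problem that we reduce from and express it by linear inequalities. We then introduce ladders, give the reduction, and derive Theorems~\ref{thm:main} and~\ref{thm:eps}.

\subsection{Max-Average Circuits}

A \emph{max-average circuit} is an acyclic circuit with two constant gates, $\top$ and $\bot$, whose values are $\val(\top)=1$ and $\val(\bot)=-1$. Every other gate computes either the maximum of one or more inputs or the average of two inputs, which may coincide. The output gate $o$ is not constant and is not an input of any gate.

A \emph{policy} selects one input of each max gate. It defines a random walk that starts at $o$ and stops at a constant gate. At a max gate the walk moves to the selected input, and at an average gate it moves to a uniformly random input.

A \emph{weighting} assigns to each gate $g$ a rational number $w(g)\in(0,1]$ such that, under every policy, the walk visits $g$ with probability at most $w(g)$. In particular, $w(o)=1$. The \emph{total weight} is $\sum_g w(g)$. Setting all weights to $1$ always gives a weighting, and this choice is enough for Theorem~\ref{thm:main}. Smaller weights matter only for Theorem~\ref{thm:eps}.

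\begin{problem}[Gap Max-Average Value (GMA)]
The input is a max-average circuit, a weighting $w$, and a common denominator $D$ of the weights, written in unary. It is promised that $\val(o)\ge 1/2$ or $\val(o)\le-1/2$. Decide which is the case.
\end{problem}

Evaluating such circuits exactly is \p-hard by a simple reduction \citep{PT87}. However, the gap in that reduction is exponentially small, and we need a gap that polynomially many seats can detect. Circuits with a constant gap arise from interactive proofs \citep{FL93,LMV95}. We prove the following lemma in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:gma}
Every language in \p\ many-one reduces to GMA in space $O(\log^2N)$. The instances produced have size $2^{O(\log^2N)}$ and total weight $N^{O(1)}$.
\end{lemma}

Fix an instance of GMA. Its \emph{literals} are the gates $g$, together with a new symbol $\bar g$ for every gate $g\ne o$. We put $w(\bar g)=w(g)$ and $\val(\bar g)=-\val(g)$. Its \emph{quadruples} are the following tuples of literals:
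\begin{enumerate}[label=(Q\arabic*),leftmargin=3.5em]
\item $(g,g,\bar g,\bar g)$ for every gate $g\ne o$;
\item $(g,g,\bar h,\bar h)$ for every max gate $g$ and every input $h$ of $g$;
\item $(g,g,\bar h_1,\bar h_2)$ for every average gate $g$ with inputs $h_1,h_2$;
\item $(x,x,\top,\top)$ for every literal $x$.
\end{enumerate}
A real-valued function $y$ on the literals is \emph{feasible} if $\sum_{j=1}^4y(x_j)\ge0$ for every quadruple $(x_1,x_2,x_3,x_4)$.

The function $\val$ is feasible. Its sum is $0$ on (Q1) and (Q3), it is $2(\val(g)-\val(h))\ge0$ on (Q2), and it is $2(\val(x)+1)\ge0$ on (Q4). Also, since the terms for $g$ and $\bar g$ cancel,
\begin{equation}\label{eq:val}
\sum_x w(x)\val(x)=\val(o).
\end{equation}
Here and below, sums over $x$ range over all literals. The next lemma is a form of the standard linear program for Markov decision processes.

\begin{lemma}\label{lem:lp}
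Let $y$ be feasible and let $\tau=y(\top)$. Then $\tau\ge0$, every literal $x$ satisfies $y(x)\ge-\tau$, and
\[
\sum_x w(x)y(x)\ \ge\ \tau\cdot\val(o).
\]
\end{lemma}
\begin{proof}
By (Q4), $y(x)\ge-\tau$ for all $x$, and taking $x=\top$ gives $\tau\ge0$. For $g\ne o$, let $\sigma(g)=y(g)+y(\bar g)$. By (Q1), $\sigma(g)\ge0$.

Consider a policy that selects an input of largest value at each max gate. Suppose that the walk is at a nonconstant gate $g$, and let $h$ be the next gate. Then $\val(g)=\Ex[\val(h)]$, and (Q2) or (Q3) gives
\[
y(g)\ \ge\ \Ex[-y(\bar h)]\ =\ \Ex[y(h)-\sigma(h)].
\]
Let $z$ be the constant gate at which the walk stops, and let $\pi(h)$ be the probability that the walk visits $h$. No gate is visited twice, so applying these two relations along the walk gives
\[
\val(o)=\Ex[\val(z)]
\qquad\text{and}\qquad
y(o)\ \ge\ \Ex[y(z)]-\sum_{h\ne o}\pi(h)\sigma(h).
\]
We have $y(z)\ge\tau\cdot\val(z)$ both for $z=\top$ and for $z=\bot$. Since $\pi(h)\le w(h)$ and $\sigma(h)\ge 0$, it follows that
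\[
\sum_x w(x)y(x)=y(o)+\sum_{h\ne o}w(h)\sigma(h)\ \ge\ \Ex[y(z)]\ \ge\ \tau\cdot\val(o). \qedhere
\]
\end{proof}

\subsection{Ladders}

Fix positive integers $S$ and $\lambda$. Our elections have $k=\lambda n$, so that each voter is entitled to $\lambda$ seats.

A \emph{ladder} is a set of $S(S+1)/2$ voters divided into $S$ \emph{blocks}, where block $s$ consists of $s$ voters with identical votes. Different ladders are disjoint. A \emph{party} is a set of $k$ candidates with the same supporters. Every nonempty group of $p$ supporters of a party is $\lambda p$-cohesive, because $p=\lambda p\cdot n/k$ and $\lambda p\le k$.

To \emph{join} four distinct ladders $a_1,a_2,a_3,a_4$ means to create one new party for each $(s_1,s_2,s_3,s_4)\in\{1,\dots,S\}^4$. The supporters of this party are the voters in block $s_j$ of $a_j$, for $j=1,2,3,4$.

Given a committee, let $u(a,s)$ be the satisfaction of a voter in block $s$ of ladder $a$. The \emph{score} of $a$ is
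\[
U(a)=\frac1\lambda\sum_{s=1}^S u(a,s).
\]
Note that the score counts each block once, regardless of its size.

\begin{example}
To see what EJR says about scores, take $\lambda=1$ and $S=2$, and suppose that just two ladders $a$ and $b$ are joined in the same manner. Their two large blocks form a $4$-cohesive group, so one of them has satisfaction at least $4$, say the block of $a$. Replace it by the small block of $a$. The new group is $3$-cohesive, so one of its blocks has satisfaction at least $3$. Two more steps give $U(a)+U(b)\ge4+3+2+1$. We do not know which block is satisfied at each step, but the sum does not depend on this.
\end{example}

\begin{lemma}\label{lem:ladder}
If the ladders $a_1,a_2,a_3,a_4$ are joined and the committee satisfies EJR up to $\lambda$ seats, then
\[
U(a_1)+U(a_2)+U(a_3)+U(a_4)\ \ge\ 8S^2-2S.
\]
\end{lemma}
\begin{proof}
Start with $s_1=s_2=s_3=s_4=S$, and repeat the following step while $p=s_1+s_2+s_3+s_4$ is positive. Let $G$ be the union, over all $j$ with $s_j\ge1$, of block $s_j$ of $a_j$. The $p$ voters in $G$ support a common party, so $G$ is $\lambda p$-cohesive. Hence there is a $j$ with $s_j\ge1$ and $u(a_j,s_j)\ge\lambda(p-1)$. Mark this block and decrease $s_j$ by one.

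Each of the $4S$ blocks is marked exactly once, and $p$ takes each of the values $4S,4S-1,\dots,1$ exactly once. So the sum of the four scores is at least $\sum_{p=1}^{4S}(p-1)=8S^2-2S$.
\end{proof}

Repeatedly removing a satisfied voter is the argument by which \citet{SEL17} bound the average satisfaction under EJR, and there it loses a factor of two. On ladders it loses almost nothing. We will see that the average score of a ladder in our election is exactly $2S^2+2S$, whatever the committee. So every four joined ladders must receive all but an $O(1/S)$ fraction of four times this average.

\subsection{The Reduction}

\begin{theorem}\label{thm:red}
Given an instance of GMA with total weight $\omega$ and a positive integer $\lambda$ in unary, one can construct in logarithmic space an election with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The number $n$ of voters does not depend on $\lambda$, and $k=\lambda n$.
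\item Every candidate has $O(\omega^2)$ supporters, who form four blocks of identical voters.
\item From the instance and any committee that satisfies EJR up to $\lambda$ seats, the answer to the instance can be computed in logarithmic space.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=\sum_x w(x)$, so that $1\le M\le2\omega$. Put
\[
S=13\lceil M\rceil^2 \qquad\text{and}\qquad B=2S^2-S/2.
\]
For each literal $x$, create $4Dw(x)$ ladders that \emph{belong} to $x$. This number is an integer and is at least $4$. There are no other voters, so
\[
n=4DM\cdot S(S+1)/2=2DMS(S+1).
\]
Let $k=\lambda n$. For every quadruple $(x_1,x_2,x_3,x_4)$ and every choice of four distinct ladders $a_1,a_2,a_3,a_4$ such that $a_j$ belongs to $x_j$, join these ladders. There are no other candidates. We write $(x_1(c),\dots,x_4(c))$ for the quadruple for which candidate $c$ was created.

Each voter and each candidate is described by a constant number of polynomially bounded indices, and approval is decided by comparing indices. So the election can be constructed in logarithmic space. Every candidate has at most $4S$ supporters, and (i) and (ii) follow.

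Now let $W$ be any committee that satisfies EJR up to $\lambda$ seats. For a literal $x$, let $U(x)$ be the average score of the ladders that belong to $x$. Define
\[
y(x)=U(x)-B \qquad\text{and}\qquad \tau=y(\top).
\]
We will show that $\val(o)\ge1/2$ if and only if $\tau\le5MS$. This inequality can be checked by counting approvals, so (iii) will follow.

\smallskip\noindent
\emph{The function $y$ is feasible.}
Fix a quadruple $(x_1,x_2,x_3,x_4)$, and choose $(a_1,a_2,a_3,a_4)$ uniformly from the tuples of ladders that were joined for it. Such tuples exist because each literal has at least four ladders. By symmetry, each $a_j$ is uniform among the ladders of $x_j$. Taking expectations in Lemma~\ref{lem:ladder} gives $\sum_jU(x_j)\ge8S^2-2S=4B$, that is, $\sum_j y(x_j)\ge0$.

\smallskip\noindent
\emph{Counting seats.}
A member $c$ of $W$ adds $1/\lambda$ to the scores of exactly four ladders, which belong to $x_1(c),\dots,x_4(c)$. So every function $f$ on the literals satisfies
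\begin{equation}\label{eq:count}
4D\sum_x w(x)U(x)f(x)=\frac1\lambda\sum_{c\in W}\sum_{j=1}^4 f(x_j(c)).
\end{equation}
For $f=1$, the right-hand side is $4n=8DMS(S+1)$. Thus $\sum_xw(x)U(x)=M(2S^2+2S)$, and
\begin{equation}\label{eq:total}
\sum_x w(x)y(x)=\tfrac52MS.
\end{equation}
For $f=\val$, the right-hand side of \eqref{eq:count} is nonnegative, because $\val$ is feasible. Substituting $U=B+y$ and using \eqref{eq:val}, we obtain
\begin{equation}\label{eq:dual}
B\cdot\val(o)+\sum_x w(x)y(x)\val(x)\ \ge\ 0.
\end{equation}

\smallskip\noindent
\emph{The case $\val(o)\ge1/2$.}
By Lemma~\ref{lem:lp} and \eqref{eq:total}, we have $\tau/2\le\tau\cdot\val(o)\le\frac52MS$. So $\tau\le5MS$.

\smallskip\noindent
\emph{The case $\val(o)\le-1/2$.}
By Lemma~\ref{lem:lp}, $\tau\ge0$ and $y(x)\ge-\tau$, which gives $|y(x)|\le y(x)+2\tau$. Since $|\val(x)|\le1$, it follows from \eqref{eq:dual} and \eqref{eq:total} that
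\[
\frac B2\ \le\ \sum_xw(x)|y(x)|\ \le\ \tfrac52MS+2M\tau.
\]
If $\tau\le5MS$, this yields $B\le5MS+20M^2S\le25M^2S$. But $M\ge1$, so
\[
B=(2S-\tfrac12)S\ \ge\ (26M^2-\tfrac12)S\ >\ 25M^2S.
\]
Hence $\tau>5MS$.
\end{proof}

Every candidate in this election has $k$ copies. Our lower bounds therefore also hold for approval-based apportionment \citep{BGP24}, where voters approve parties and a party can win any number of seats.

\subsection{Exact and Approximate EJR}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1]$. It suffices to treat EJR up to $k^{1-\delta}$ seats, since EJR implies it. Apply Theorem~\ref{thm:red} with $\lambda=n^{\lceil1/\delta\rceil}$. Then $k^\delta\ge n$, and so $k^{1-\delta}\le k/n=\lambda$. Thus GMA reduces in logarithmic space to finding a committee that satisfies EJR up to $k^{1-\delta}$ seats.

Composing this with Lemma~\ref{lem:gma} gives a reduction from any language in \p. It uses space $O(\log^2N)$ and produces an election $E$ of size $2^{O(\log^2N)}$. A parallelizable rule can be computed in space $O(\log^i|E|)$ for some $i\ge1$. If it satisfies the axiom, the language is decided in space $O(\log^{2i}N)$.

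For \nc-hardness we use a theorem of \citet{FL93}: every language in \nc\ has a public-coin interactive proof system whose verifier runs in polynomial time and logarithmic space. In this model (see \citet{Con93}) the verifier has polynomially many configurations, and each step is deterministic, is chosen by the prover, or is decided by a fair coin. By repetition we may assume that the error probability is at most $1/4$.

Add a clock to the configurations. Turn coin flips into average gates, other steps into max gates, acceptance into $\top$, and rejection into $\bot$. The value of the initial configuration is $2\theta-1$, where $\theta$ is the largest acceptance probability that a prover can achieve. With all weights equal to $1$, this is a logspace reduction to GMA. Finally, logspace computations can be carried out by $\nc^2$ circuits. So a rule that satisfies the axiom and is computed by $\nc^i$ circuits gives $\nc=\nc^{\max(i,2)}$.
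\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Given a language in \p, apply Lemma~\ref{lem:gma} and then Theorem~\ref{thm:red} with $\lambda=1$. We obtain an election $E$ with $k=n$ and $\log|E|=O(\log^2N)$. Let $\Delta$ be the largest number of supporters of a candidate. Since the total weight is $N^{O(1)}$, we have $\Delta=N^{O(1)}$.

Set $\varepsilon=1/\Delta$. Every $\ell$-cohesive group $G$ satisfies $\ell\le|G|\le\Delta$, and so $\lfloor(1-\varepsilon)\ell\rfloor\ge\ell-1$. Hence every $\varepsilon$-EJR committee satisfies EJR up to one seat and determines the answer. The assumed algorithm finds such a committee in space $(\log N)^{O(1)}\Delta^{o(1)}=N^{o(1)}$.
\end{proof}

The only step that uses more than logarithmic space in our reductions is Lemma~\ref{lem:gma}, which does not involve elections. \citet{GKR15} state that all of \p\ has public-coin proof systems with logspace, polynomial-time verifiers. In the model above, where the space bound includes everything that the verifier retains from the prover's messages, that statement and Theorem~\ref{thm:red} would give \p-hardness under logspace reductions. We have not verified that their protocol fits this model, and none of our results relies on it.

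\section{Domain Restrictions}
\label{sec:domain}

Approval votes are \emph{single-peaked} if the candidates can be ordered so that every vote is an interval. They are \emph{single-crossing} if the voters can be ordered so that the supporters of every candidate form an interval (see \citet{EL15}). \citet{FHH25} parallelize the Chamberlin-Courant rule on both domains. They also observe that a suitable order can be computed in logarithmic space, using the algorithm of \citet{KKLV11}.

Our hard elections are not far from single-crossing. If the voters are listed block by block, the supporters of each candidate form at most four intervals. With one interval the problem becomes easy. \citet{PS22} find a committee in the core in polynomial time on both domains. We borrow their idea of sweeping the order in one direction, and we use sweeps whose outcome has a closed form.

In both proofs we construct a set of at most $k$ candidates. It can be extended to a committee in logarithmic space by adding the first unelected candidates.

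\begin{theorem}
For single-peaked votes, an EJR+ committee can be computed in logarithmic space.
\end{theorem}
\begin{proof}
Number the candidates $1,\dots,m$ along the order. Let $t_v$ be the last candidate that voter $v$ approves, with $t_v=0$ if her vote is empty. For $1\le c\le m+1$, let
\[
a_c=\Big\lfloor \frac kn\cdot|\{v: t_v\ge c\}|\Big\rfloor .
\]
Define $r_{m+1}=0$ and $r_c=\min(r_{c+1}+1,\,a_c)$. Since $r_{c+1}\le a_{c+1}\le a_c$, we have $r_c-r_{c+1}\in\{0,1\}$. Let $W=\{c:r_c>r_{c+1}\}$. Then $W$ contains exactly $r_c$ of the candidates $c,\dots,m$, and $|W|=r_1\le k$.

Let $c\notin W$, so that $r_c=a_c$, and let $G$ be a group of at least $\ell n/k$ supporters of $c$. Choose $v\in G$ for which $t=t_v$ is largest. The voters of $G$ are counted in $a_c$ and not in $a_{t+1}$, so $a_c\ge a_{t+1}+\ell$. Voter $v$ approves all of $c,\dots,t$. Her satisfaction is therefore at least $r_c-r_{t+1}\ge a_c-a_{t+1}\ge\ell$, which proves EJR+.

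Unrolling the recurrence gives $r_c=\min_{c\le j\le m+1}(a_j+j-c)$, which can be evaluated in logarithmic space.
\end{proof}

\begin{theorem}
For single-crossing votes, an EJR+ committee can be computed in logarithmic space.
\end{theorem}
\begin{proof}
Number the voters $1,\dots,n$ along the order, and ignore candidates without supporters. Let $[s_c,t_c]$ be the interval of supporters of $c$. List the candidates as $c_1,c_2,\dots$ by nonincreasing $t_c$, breaking ties by name. For $1\le j\le k$, let $p_j=\lceil jn/k\rceil$. In round $j$, elect the first unelected candidate $c$ in the list with $s_c\le p_j$, if there is one. Let $W$ be the set elected in the $k$ rounds.

Let $c\notin W$, and let $G$ be a group of at least $\ell n/k$ supporters of $c$, with first voter $a$ and last voter $b$. We have $a\le p_j\le b$ exactly when $(a-1)k/n<j\le bk/n$. Since $b-a+1\ge\ell n/k$, this holds for at least $\ell$ rounds $j$. In each of them $c$ is available, so a candidate $c'$ is elected with
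\[
s_{c'}\le p_j\le b\le t_c\le t_{c'}.
\]
Voter $b$ approves all of these candidates, which proves EJR+.

It remains to compute $W$ without running the rounds. Let $a_{i,j}$ be the number of candidates $c\in\{c_1,\dots,c_i\}$ with $s_c\le p_j$. Let $r_{i,j}$ be the number of candidates in $\{c_1,\dots,c_i\}$ that are elected by the end of round $j$. Set $a_{i,0}=r_{i,0}=0$. These candidates have priority over all others, so $r_{i,j}=\min(r_{i,j-1}+1,\,a_{i,j})$. Hence
\[
r_{i,k}=\min_{0\le j\le k}(a_{i,j}+k-j).
\]
This can be evaluated in logarithmic space, and $c_i\in W$ if and only if $r_{i,k}>r_{i-1,k}$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that no rule satisfying EJR is parallelizable unless $\p\subseteq\polyl$. So the sequential nature of the Method of Equal Shares, of local search, and of the recent algorithm for the core is, under this assumption, a consequence of what they guarantee. The lower bound survives an additive loss of $k^{1-\delta}$ seats, and it disappears for single-peaked and single-crossing votes.

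It would be good to weaken the assumption to $\p\ne\nc$. By Theorem~\ref{thm:red}, a logspace reduction from \p\ to GMA is enough for this. Our results also leave a gap between elections in which the supporters of each candidate form one interval and those in which they form four. Finally, ladders turn a guarantee for one voter per group into a nearly tight guarantee on averages, which may help in proving lower bounds for EJR in other models of computation.

\appendix

\section{GMA is \p-hard under Log-Squared-Space Reductions}
\label{sec:app}

This section proves Lemma~\ref{lem:gma}. The game below follows the arithmetization method of \citet{FL93}, who obtain a slightly better space bound. We include a full proof because we also need to bound the total weight.

\begin{proof}[Proof of Lemma~\ref{lem:gma}]
We reduce from the NAND circuit value problem, which is \p-complete under logspace reductions (see \citet{GHR95}). An instance consists of a number $T\ge2$ and indices $0\le i_t,j_t<t$ for $1\le t<T$. It defines bits $b_0=1$ and $b_t=1-b_{i_t}b_{j_t}$, and it asks whether $b_{T-1}=1$.

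Let $d=\lceil\log_2T\rceil$. Let $R$ be the least power of two with $R\ge4Td$, and let $q$ be the least prime above $R$, so that $q\le2R$. Identify each index $t$ with its binary expansion $(t_1,\dots,t_d)\in\{0,1\}^d\subseteq\mathbb F_q^d$. Define polynomials over $\mathbb F_q$ by
\[
\chi_t(z)=\prod_{h:\,t_h=1}z_h\prod_{h:\,t_h=0}(1-z_h)
\qquad\text{and}\qquad
F_t(z)=\sum_{s=0}^tb_s\chi_s(z).
\]
Then $F_t$ has degree at most one in each variable, and $F_t(s)=b_s$ for all $s\le t$. A \emph{claim} about $F_t$ is a pair $(z,\alpha)\in\mathbb F_q^d\times\mathbb F_q$, with \emph{point} $z$ and \emph{value} $\alpha$. It is true if $F_t(z)=\alpha$.

\smallskip\noindent
\emph{The game.}
A prover starts with the claim $(T-1,1)$ about $F_{T-1}$. For $t=T-1,\dots,1$, stage $t$ turns a claim $(z,\alpha)$ about $F_t$ into a claim about $F_{t-1}$ as follows.
\begin{enumerate}
\item The prover announces two bits $\beta$ and $\beta'$. The claim is replaced by three claims about $F_{t-1}$:
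\[
\big(z,\ \alpha-(1-\beta\beta')\chi_t(z)\big),\qquad (i_t,\beta),\qquad (j_t,\beta').
\]
\item The following is done for $h=1,\dots,d$. For each of the three current claims $(z',\alpha')$, the prover announces a \emph{slope} $\gamma\in\mathbb F_q$. Then one number $\rho\in\{0,\dots,R-1\}$ is drawn by flipping $\log_2R$ fair coins. In each claim, the value becomes $\alpha'+\gamma(\rho-z'_h)$, and coordinate $h$ of the point becomes $\rho$.
\item The three points are now equal. If the three values are not all equal, the prover loses. Otherwise the game continues with this common claim.
\end{enumerate}
After the last stage there is a claim $(z,\alpha)$ about $F_0=\chi_0$. The prover wins if and only if $\alpha=\chi_0(z)$.

If $b_{T-1}=1$, the first claim is true. By announcing the correct bits and slopes, the prover keeps all claims true and wins with certainty.

If $b_{T-1}=0$, the first claim is false. Suppose that a stage begins with a false claim. After step~1, at least one of the three claims is false: if the last two are true, then $1-\beta\beta'=b_t$, and so the first is false. Follow one false claim $(z',\alpha')$ through step~2. In round $h$, compare the function $\xi\mapsto\alpha'+\gamma(\xi-z'_h)$ with the function obtained from $F_{t-1}$ by fixing all coordinates other than $h$ as in $z'$. Both have degree at most one, and they differ at $\xi=z'_h$. So they agree at no more than one point, and the claim becomes true with probability at most $1/R$.

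If the claim stays false, then in step~3 the prover either loses or continues with a false claim. A false claim about $F_0$ loses. So every prover wins with probability at most $Td/R\le1/4$.

\smallskip\noindent
\emph{The circuit.}
Count each announcement, each coin flip, and each test as one move, and let the claims be updated with the last coin flip for $\rho$. A play has $O(Td\log R)$ moves, and their types come in a fixed order. A \emph{position} records three things:
\begin{itemize}
\item the number of moves made so far, which we call the \emph{clock};
\item the outcomes of the coins flipped so far in the current stage and in the stage before it;
\item six elements of $\mathbb F_q$, which hold the current values and slopes.
\end{itemize}
The current points are determined by the clock and the recorded coins. Indeed, each stage other than the first starts at the point formed by the numbers $\rho$ of the stage before it. So a position determines its successors. It records at most $2d\log_2R$ coins and has $O(\log^2T)$ bits.

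Create one gate for each position, where for clock $0$ we take only the initial position. This position is the output gate $o$. The inputs of a gate are its successors, with a win represented by $\top$ and a loss by $\bot$. Coin flips are average gates, and all other moves are max gates. The clock makes the circuit acyclic. By backward induction, $\val(o)=2\theta-1$, where $\theta$ is the prover's best winning probability. Hence $\val(o)=1$ if $b_{T-1}=1$, and $\val(o)\le-1/2$ otherwise.

\smallskip\noindent
\emph{The weights.}
Give weight $1$ to $\top$ and $\bot$, and weight $2^{-\kappa}$ to a position that records $\kappa$ coins. Such a position is reached only if $\kappa$ specified coin flips have the recorded outcomes. Under every policy this has probability at most $2^{-\kappa}$, so we have defined a weighting. A common denominator is $D=R^{2d}=2^{O(\log^2T)}$.

The clock determines $\kappa$, and at most $2^\kappa q^6$ positions have a given clock. So each clock value contributes at most $q^6$ to the total weight. The total weight is therefore $O(q^6\,Td\log R)=T^{O(1)}$.

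The circuit, the weights, and $D$ can be written down by enumerating all positions and their successors. This takes space $O(\log^2T)$, and the output has size $2^{O(\log^2T)}$. Since $T=N^{O(1)}$, the lemma follows.
\end{proof}

\end{document}
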